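# A SHORT PROOF OF THE ASYMPTOTICS OF ROBUST BREAK POINT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the asymptotic theory of Fiteni (2002) for M-estimators of a linear regression with one structural break, a smooth convex loss, and near epoch dependent data. Under her assumptions, with the Hessian conditions read as holding near the true coefficients, all the rates of convergence follow from one quadratic lower bound. No preliminary consistency proof is needed. For an interior parameter, the normal limit of the coefficients then follows from the first-order conditions. Counterexamples show that her limit statements for the break date are false as printed. We prove the shrinking-shift limit under a local homogeneity condition, a corrected fixed-shift limit under stationarity and uniqueness of the limiting minimizer, and asymptotic independence in both settings.

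## 1. INTRODUCTION

Inference about the date of a structural break requires a rate of convergence and a limiting distribution. The rate is usually the laborious part, because the objective function is not convex in the date and a misplaced date contaminates the coefficient estimates.

Early results are due to Hinkley (1970), for maximum likelihood. Bai (1994, 1997) treats least squares, Bai (1995) least absolute deviations, and Oka and Qu (2011) regression quantiles. Cox (2022) simplifies the passage to the limit for least squares once the rate is known. Fiteni (2002) studies M-estimators under near epoch dependence (NED). Her main result consists of the rates, in her Theorems 1 and 2, and the limiting distributions, in her Theorem 3. Her proof of the rates divides the parameter space into three regions, subdivides two of them, and uses fifteen auxiliary propositions.

In this paper, all estimation errors are measured by a single distance $d$. The objective function splits exactly into a term linear in the scores and a nonnegative remainder. For large $d$, the remainder is at least a multiple of $d^2$. The supremum of the linear term over $\{d\le x\}$ has mean at most a multiple of $x$. Comparing the two gives all the rates at once, for fixed and shrinking shifts alike.

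The devices used are known. Summation over dyadic shells is standard; see Kim and Pollard (1990) and van der Vaart and Wellner (1996, Theorem 3.2.5). The closest applications to change points are Kosorok (2008, Section 14.5.1) and, for the Huber loss, Mukherjee, Banerjee, and Ritov (2021). They use a similar distance for independent data and a fixed jump, and they prove consistency first. The use of convexity to dispense with that step is the theme of Hjort and Pollard (1993). Our contribution is to observe that, with the date error weighted by the squared shift, both bounds hold on the whole parameter space. The linear term involves only three partial sums, so one ordinary maximal inequality suffices. Neither a Hájek–Rényi inequality nor an entropy bound is required.

We recover Fiteni's Theorems 1, 2, and 3(i) in full, making explicit two conventions on which her arguments rely (Remark 1). Parts (ii)–(iv) of her Theorem 3 do not hold as printed, and we prove amended versions.

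Section 2 sets out the model and the assumptions, Section 3 states the results, and Section 4 gives the counterexamples. The proofs are in the Appendix.

## 2. THE MODEL AND ASSUMPTIONS

The observations $Z_t=(Y_t,X_t')'\in\mathbb R^{p+1}$, $t=1,\dots,n$, satisfy

$$Y_t=X_t'\beta_{10}\mathbf 1(t\le k_0)+X_t'\beta_{20}\mathbf 1(t>k_0)+U_t,\qquad k_0=[n\tau_0],$$

where $[\cdot]$ denotes the nearest integer. The shift is $\lambda=\beta_{10}-\beta_{20}\ne0$. The data and the coefficients may depend on $n$, in which case all bounds below are uniform in $n$.

For $\xi=(\beta_1',\beta_2',\tau)'\in\Theta^2\times\Pi$ and $k=[n\tau]$, let

$$nS_n(\xi)=\sum_{t\le k}\rho(Y_t-X_t'\beta_1)+\sum_{t>k}\rho(Y_t-X_t'\beta_2).$$

The true parameter is $\xi_0$. The estimator $\hat\xi$ is any measurable minimizer of $S_n$, and $\hat k=[n\hat\tau]$. As in the three theorems under study, the scale is known and set to one.

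With $\psi$ the derivative of $\rho$, put

$$\eta_t(\theta)=\psi(U_t+\theta'X_t)X_t,\qquad \eta_t=\eta_t(0),\qquad \dot\eta_t(\theta)=\partial\eta_t(\theta)/\partial\theta'.$$

A *block* is a set of consecutive dates in $(0,n]$. For a block $I$, define

$$L_I(\theta)=\sum_{t\in I}\{\rho(U_t+\theta'X_t)-\rho(U_t)\},\qquad N_I=\sum_{t\in I}\eta_t,\qquad H_I(\theta)=\sum_{t\in I}\dot\eta_t(\theta).$$

The block between $k_0$ and $k_0+j$ is denoted by $J_j$. Thus $J_j=(k_0,k_0+j]$ for $j\ge0$, and $J_j=(k_0+j,k_0]$ for $j<0$. We write $H\succeq c$ when the smallest eigenvalue of $H$ is at least $c$.

**DEFINITION 1.** *Let $\{\zeta_t\}$ be a strong mixing base, and let $\mathcal G_I=\sigma(\zeta_t:t\in I)$. A numerical sequence has size $-q_0$ if it is $O(m^{-q})$ for some $q>q_0$.*

*(i) $\{V_t\}$ is $L_0$-NED if there are $\mathcal G_{[t-m,t+m]}$-measurable $V_t^m$ such that $\sup_t\Pr(\|V_t-V_t^m\|>\varepsilon)\to0$ as $m\to\infty$, for every $\varepsilon>0$.*

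*(ii) $\{V_t\}$ is $L_2$-NED of size $-q_0$ if $\sup_t\|V_t-E[V_t\mid\mathcal G_{[t-m,t+m]}]\|_2\le v_m$, where $v_m$ has size $-q_0$.*

The following are the parts of Fiteni's assumptions that we use. Throughout, $\Theta_0$ is a fixed closed ball about the origin, of any radius $\delta_0>0$, and $F_t=\sup_{\theta\in\Theta_0}\|\dot\eta_t(\theta)\|$.

**A1. Assumptions on the loss.**

- **A1.1.** $\rho$ is convex and twice continuously differentiable.
- **A1.2.** $\rho$ is even and nonconstant, and $\psi$ is bounded.

**A2. Assumptions on the model.**

- **A2.1.** $\Theta$ is compact and convex and contains $\beta_{10}$ and $\beta_{20}$. Its diameter is $D$.
- **A2.2.** $\tau_0\in\Pi$, and the closure of $\Pi$ lies in $(0,1)$.
- **A2.3.** $\{Z_t\}$ is $L_0$-NED, and the laws of $Z_t$ averaged over $t\le n$ form a tight sequence.
- **A2.4.** For some $r>2$, $\{\eta_t\}$ has mean zero, is bounded in $L_r$, and is $L_2$-NED of size $-1/2$. The mixing coefficients $\alpha_m$ of the base have size $-r/(r-2)$.
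- **A2.5.** $\sup_tEF_t^{1+\epsilon}<\infty$ for some $\epsilon>0$.
- **A2.6.** For each $\varepsilon>0$ there are $c>0$ and $m_0$ such that, for large $n$, with probability at least $1-\varepsilon$, $H_{J_j}(\theta)\succeq c|j|$ for all $\theta\in\Theta_0$ and all blocks $J_j$ with $|j|>m_0$.
- **A2.7.** $n^{-1}EH_{(0,[n\tau]]}(0)\to\tau M$ uniformly in $\tau\in\Pi\cup\{1\}$, where $M$ is positive definite.
- **A2.8.** $n^{-1}\operatorname{var}N_{(0,[n\tau]]}\to\tau S$ for $0<\tau\le1$, where $S$ is positive definite.

**Remark 1.** Fiteni writes $\theta\in\Theta$ in A2.5–A2.7, but applies these conditions to differences between true and fitted coefficients. We therefore read them as covering at least a neighborhood of zero. Her limiting distributions also presuppose that $\xi_0$ is interior, which we state in Theorem 3. Her A2.6 carries no probability qualifier, and the version above follows whether it is read almost surely or in probability.

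The distribution of $\hat k$ is determined by about $\|\lambda\|^{-2}$ observations next to the break, whereas A2.7 and A2.8 concern averages over a fixed fraction of the sample. For this distribution only, we need one of two further conditions.

**B1. Shrinking shift.** $\lambda\to0$ and $n\|\lambda\|^2\to\infty$. For every $A>0$, the laws of $Z_t$ averaged over $|t-k_0|\le A\|\lambda\|^{-2}$ are tight and, uniformly in $|j|\le A\|\lambda\|^{-2}$,

$$EH_{J_j}(0)=|j|M+o(\|\lambda\|^{-2}),\qquad \operatorname{var}N_{J_j}=|j|S+o(\|\lambda\|^{-2}).$$

**B2. Fixed shift.** $\lambda$ is constant, and $\{(U_t,X_t)\}_{t\in\mathbb Z}$ is strictly stationary and does not depend on $n$. Almost surely there is a unique minimizer over $\mathbb Z$ of

$$\Delta(j)=\begin{cases}\sum_{t=1}^{j}\{\rho(U_t-\lambda'X_t)-\rho(U_t)\},&j\ge0,\\[3pt] \sum_{t=j+1}^{0}\{\rho(U_t+\lambda'X_t)-\rho(U_t)\},&j<0.\end{cases}$$

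**Remark 2.** If $(U_t,X_t)$ is a fixed strictly stationary sequence, the tightness and moment conditions in B1 follow from A2. Fiteni uses local moment limits of this kind in her (A.25) and (A.30). She uses stationarity when she moves the origin to $k_0$ in the fixed-shift case.

## 3. ASYMPTOTIC PROPERTIES

We begin with the rates.

**THEOREM 1.** *Under A1.1 and A2.1–A2.7, for any sequence of nonzero shifts,*

$$\hat\beta_i-\beta_{i0}=O_p(n^{-1/2})\quad(i=1,2),\qquad \hat\tau-\tau_0=O_p\Big(\frac1{n\|\lambda\|^2}\Big).$$

To treat the three errors together, define

$$d(\xi)^2=n\|\beta_1-\beta_{10}\|^2+n\|\beta_2-\beta_{20}\|^2+|k-k_0|\,\|\lambda\|^2.$$

**THEOREM 2.** *Under A1.1 and A2.1–A2.7, for every $\varepsilon>0$ there are $\gamma,C>0$ such that, for large $n$,*

$$\Pr\big\{n(S_n(\xi)-S_n(\xi_0))\ge\gamma\,d(\xi)^2\ \text{ for all }\xi\text{ with }d(\xi)\ge C\big\}\ge1-3\varepsilon .$$

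Since $S_n(\hat\xi)\le S_n(\xi_0)$, this gives $d(\hat\xi)=O_p(1)$. Theorem 1 follows because

$$\sqrt n\|\beta_i-\beta_{i0}\|\le d(\xi),\qquad n\|\lambda\|^2|\tau-\tau_0|\le d(\xi)^2+D^2.$$

These inequalities also give Fiteni's Theorem 2. It asserts that, with high probability, $S_n(\xi)\ge S_n(\xi_0)$ whenever one of the three normalized errors exceeds a large constant.

**THEOREM 3.** *Assume A1 and A2, and let $\xi_0$ stay bounded away from the complement of $\Theta^2\times\Pi$. Let $\lambda$ be constant, or let $\lambda\to0$ with $n\|\lambda\|^2\to\infty$.*

*(i) With $\Sigma=M^{-1}SM^{-1}$,*

$$\sqrt n\begin{pmatrix}\hat\beta_1-\beta_{10}\\ \hat\beta_2-\beta_{20}\end{pmatrix}\xrightarrow{d}N\left(0,\begin{pmatrix}\Sigma/\tau_0&0\\0&\Sigma/(1-\tau_0)\end{pmatrix}\right).$$

*(ii) Under B1, with $W$ a two-sided standard Brownian motion,*

$$\frac{(\lambda'M\lambda)^2}{\lambda'S\lambda}\,n(\hat\tau-\tau_0)\xrightarrow{d}\arg\max_{w\in\mathbb R}\Big\{W(w)-\frac{|w|}2\Big\}.$$

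*(iii) Under B2, $\hat k-k_0\xrightarrow{d}\arg\min_{j\in\mathbb Z}\Delta(j)$.*

*(iv) Under B1 or B2, the convergence in (i) holds jointly with that in (ii) or (iii), respectively, and the two limits are independent.*

The limits in (i) and (ii) are Fiteni's. The limit in (iii) is a walk of loss differences, as in Hinkley (1970) and Bai (1995). It replaces her expression

$$\arg\max_{j\in\mathbb Z}\big\{\lambda'W^*(j)-\tfrac12\lambda'M(\lambda)\lambda\,|j|\big\},\tag{1}$$

in which $W^*$ is the two-sided partial sum process of $\eta_t$ and $M(\lambda)=\lim n^{-1}EH_{(0,n]}(\lambda)$.

## 4. COUNTEREXAMPLES

This section shows that parts (ii)–(iv) of the original theorem need amendment. Take $X_t=1$, $\Theta=[-4,4]$, $\Pi=[1/4,3/4]$, and $\tau_0=1/2$. Let $\rho$ be even, convex, and twice continuously differentiable, equal to $\sqrt{1+u^2}$ on $[-9,9]$ and affine on $[10,\infty)$.

In each example the errors are independent, symmetric, and bounded by one. They have a common nondegenerate law outside a set of dates of density zero. Hence all of Fiteni's assumptions A1 and A2 hold for $|\theta|\le8$, and A2.6 holds surely.

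Assigning $Y_t$ to the nearer of $\hat\beta_1$ and $\hat\beta_2$ gives the smaller loss. Theorem 1 therefore has the following consequence.

$(*)$ Suppose that for every $A$, with probability tending to one, each $Y_t$ with $|t-k_0|\le A\lambda^{-2}$ is strictly nearer to the estimate for its own regime. Then $\Pr(\hat k=k_0)\to1$.

**Example 1: (ii) fails without B1.** Let $\beta_{10}=n^{-1/4}$, $\beta_{20}=0$, and $n_l=4^l$. Set $U_t=0$ if $|t-n_l/2|\le n_l^{3/4}$ for some $l$, and let $U_t$ be uniform on $[-1,1]$ otherwise.

Along $n=n_l$, the errors within $A\lambda^{-2}=A\sqrt n$ of the break eventually vanish, while $\hat\beta_i-\beta_{i0}=o_p(\lambda)$. By $(*)$, the statistic in (ii) tends to zero in probability. Along $n=2n_l$, B1 holds and the statistic has the nondegenerate limit in (ii). It therefore has no limiting distribution.

**Example 2: (1) is incorrect even for i.i.d. errors.** Let $\beta_{10}=3$, $\beta_{20}=0$, and let $U_t$ be uniform on $[-1,1]$. By $(*)$, $\Pr(\hat k=k_0)\to1$.

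However, $M(3)\le5^{-3/2}$. When $U_1>1/2$, the criterion in (1) at $j=1$ is

$$3\psi(U_1)-\tfrac92M(3)\ge 3/\sqrt5-\tfrac92\,5^{-3/2}>0.$$

Its value at $j=0$ is zero, so (1) is a nonzero integer with probability at least $1/4$.

**Example 3: (iv) fails with ties.** Let $\beta_{10}=1$, $\beta_{20}=-1$, and $U_t=\pm1$. Then $Y_t\in\{0,2\}$ up to the break and $Y_t\in\{-2,0\}$ after it. Work on the event that both estimates are within $1/2$ of the truth, whose probability tends to one.

If $\hat\beta_1+\hat\beta_2>0$, every observation after $k_0$ is nearer to $\hat\beta_2$, so $\hat k\le k_0$. If $\hat\beta_1+\hat\beta_2<0$ and $U_{k_0+1}=1$, every observation up to $k_0+1$ is nearer to $\hat\beta_1$, so $\hat k>k_0$. By the linear representation (A.5) below, these two events have limiting probabilities $1/2$ and $1/4$.

Thus $\Pr(\hat\beta_1+\hat\beta_2>0,\ \hat k>k_0)\to0$, while the product of the marginal probabilities has lower limit at least $1/8$. This holds for every choice of minimizer.

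## APPENDIX

We use three general results, none of which concerns structural breaks, and two lemmas proved at the end. Theorem 2 needs only (F1) and Lemma 1.

**(F1) Maximal inequality** (McLeish, 1975, Theorem 1.6, with Davidson, 1994, Theorem 17.5). Under A2.4 there is $K<\infty$ such that, for every block $I$,
$$E\max_{J\subset I}\|N_J\|\le K|I|^{1/2},$$
where $J$ ranges over blocks.

**(F2) Functional central limit theorem** (de Jong and Davidson, 2000, Theorem 3.1). Let a scalar array $e_{nt}$ satisfy the conditions in A2.4 uniformly in $n$, on a base that may depend on $n$. Suppose that $h_n\to\infty$ and that $h_n^{-1/2}\sum_{t\le[wh_n]}e_{nt}$ has variance tending to $w$ for each $w\in[0,A]$. Then this process converges weakly to standard Brownian motion on $[0,A]$.

**(F3) Argmin theorem** (van der Vaart and Wellner, 1996, Theorem 3.2.2). Let $Q_n$ converge weakly to $Q$ in the uniform norm on every compact subset of $\mathbb R$, or of $\mathbb Z$. Suppose that $Q$ almost surely is continuous and has a unique minimizer. If $\hat w_n=O_p(1)$ minimizes $Q_n$, then $\hat w_n\xrightarrow{d}\arg\min Q$.

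### Proof of Theorem 2

Write $a=\beta_{10}-\beta_1$, $b=\beta_{20}-\beta_2$, and $j=k-k_0$. The residual at date $t$ is $U_t+\theta'X_t$, where $\theta$ is the true coefficient minus the fitted one. It equals $a$ on $(0,k\wedge k_0]$ and $b$ on $(k\vee k_0,n]$; call these the outer blocks. On the remaining block $J_j$ it equals

$$\theta_*=b+\lambda\quad(j<0),\qquad \theta_*=a-\lambda\quad(j\ge0).$$

All three values have norm at most $D$. By Taylor's formula,

$$L_I(\theta)=\theta'N_I+\int_0^1(1-s)\,\theta'H_I(s\theta)\theta\,ds,\tag{A.1}$$

and the integrand is nonnegative by convexity. Summing over the three blocks gives

$$n(S_n(\xi)-S_n(\xi_0))=G(\xi)+R(\xi),$$

where $R(\xi)$ is the sum of the three integrals and

$$G(\xi)=a'N_{(0,k]}+b'N_{(k,n]}-\operatorname{sgn}(j)\,\lambda'N_{J_j}.$$

*The remainder.* By A2.2, for large $n$ all outer blocks have length at least $\omega n$, for a fixed $\omega\in(0,1)$. Let $\mu$ be the smallest eigenvalue of $M$. Lemma 1 on $(0,n]$, Markov's inequality, and A2.7 give a positive $\delta\le\min(\delta_0,D)$ such that, for large $n$, with probability at least $1-\varepsilon$,

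$$\big\|H_I(\theta)-|I|M\big\|\le\mu\omega n/2\quad\text{for all outer blocks }I\text{ and all }\|\theta\|\le\delta.$$

Combine this with A2.6, reducing $c$ so that $c\le\mu/2$. With probability at least $1-2\varepsilon$, we then have $H_I(\theta)\succeq c|I|$ for $\|\theta\|\le\delta$, on every outer block and on every $J_j$ with $|j|>m_0$.

On this event, keep only $s\le\delta/D$ in (A.1). For these blocks and any $\|\theta\|\le D$, the integral is at least $c_1|I|\|\theta\|^2$, where $c_1=c\delta/(2D)$. Hence, for every $\xi$,

$$R(\xi)\ge c_1\big\{\omega n(\|a\|^2+\|b\|^2)+|j|\|\theta_*\|^2-m_0D^2\big\}.$$

The last term covers the case $|j|\le m_0$. Since $\|\lambda\|^2\le2\|\theta_*\|^2+2(\|a\|^2+\|b\|^2)$ and $|j|\le n$,

$$d(\xi)^2\le3n(\|a\|^2+\|b\|^2)+2|j|\|\theta_*\|^2.$$

Thus $R(\xi)\ge c_1\{\omega d(\xi)^2/3-m_0D^2\}$. With $\gamma=c_1\omega/12$, this gives

$$R(\xi)\ge2\gamma\,d(\xi)^2\quad\text{whenever }d(\xi)^2\ge6m_0D^2/\omega.\tag{A.2}$$

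*The linear term.* If $d(\xi)\le x$, then $\|a\|,\|b\|\le x/\sqrt n$, and $J_j$ lies in a fixed block of length at most $2x^2/\|\lambda\|^2$. Applying (F1) to the three terms of $G$,

$$E\sup_{d(\xi)\le x}|G(\xi)|\le(2+\sqrt2)Kx\le4Kx.$$

Markov's inequality on the shells $2^lC\le d(\xi)<2^{l+1}C$ now yields

$$\Pr\big\{|G(\xi)|>\gamma d(\xi)^2\text{ for some }\xi\text{ with }d(\xi)\ge C\big\}\le\sum_{l\ge0}\frac{4K\,2^{l+1}C}{\gamma\,4^lC^2}=\frac{16K}{\gamma C}.\tag{A.3}$$

Choose $C$ so that $C^2\ge6m_0D^2/\omega$ and $16K/(\gamma C)\le\varepsilon$. Then (A.2) and (A.3) prove the theorem. ∎

### Proof of Theorem 3

Let $\hat a,\hat b,\hat\jmath,\hat\theta_*$ be the preceding quantities evaluated at $\hat\xi$. Theorem 2 and (F1) give, for every $A>0$,

$$\hat a,\hat b=o_p(\|\lambda\|),\qquad \hat\jmath=O_p(\|\lambda\|^{-2}),\qquad \max_{|j|\le A\|\lambda\|^{-2}}\|N_{J_j}\|=O_p(\|\lambda\|^{-1}).\tag{A.4}$$

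Put $\ell=\lceil\sqrt n/\|\lambda\|\rceil$. Then $\ell\to\infty$, $\ell=o(n)$, and $\|\lambda\|^{-2}=o(\ell)$.

**Proof of (i).** The misassigned observations have total score $\Gamma=\sum_{t\in J_{\hat\jmath}}\eta_t(\hat\theta_*)$. We first show that $\Gamma=O_p(\|\lambda\|^{-1})=o_p(\sqrt n)$.

If $\lambda\to0$, then $\hat\theta_*=O_p(\|\lambda\|)$ and, with probability tending to one,

$$\|\Gamma\|\le\|N_{J_{\hat\jmath}}\|+\|\hat\theta_*\|\sum_{t\in J_{\hat\jmath}}F_t.$$

The claim follows from (A.4) and A2.5.

If $\lambda$ is constant, $\Gamma$ has $O_p(1)$ terms adjacent to $k_0$, each bounded by $\|X_t\|\sup|\psi|$. It suffices that $\sup_tE\|X_t\|<\infty$. Taking $\theta=\pm\delta_0X_t/\|X_t\|$, with the sign of $U_t$, gives

$$\psi(\delta_0\|X_t\|)\|X_t\|\le\|\eta_t(\theta)\|\le\|\eta_t\|+\delta_0F_t.$$

The right side has bounded mean, and $\psi$ is nondecreasing and eventually positive by A1. This proves the claim.

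With probability tending to one, $\hat\beta_1$ is interior to $\Theta$. Its first-order condition, with $I=(0,\hat k\wedge k_0]$, is

$$0=N_I+\Big(\int_0^1H_I(s\hat a)\,ds\Big)\hat a+\mathbf 1(\hat\jmath>0)\,\Gamma.$$

The matrix equals $n(\tau_0M+o_p(1))$ by Lemma 1 and A2.7. Also, $N_I=N_{(0,k_0]}+o_p(\sqrt n)$ by (A.4). The same argument applies to $\hat\beta_2$. Writing $T_1=n^{-1/2}N_{(0,k_0]}$ and $T_2=n^{-1/2}N_{(k_0,n]}$, we obtain

$$\sqrt n(\hat\beta_1-\beta_{10})=\frac{M^{-1}T_1}{\tau_0}+o_p(1),\qquad \sqrt n(\hat\beta_2-\beta_{20})=\frac{M^{-1}T_2}{1-\tau_0}+o_p(1).\tag{A.5}$$

By A2.8, (F2), and the Cramér–Wold device, $T_1\xrightarrow{d}N(0,\tau_0S)$ and $T_2\xrightarrow{d}N(0,(1-\tau_0)S)$. By Lemma 2, they are localized on $(0,k_0-2\ell]$ and $(k_0+2\ell,n]$, and so converge jointly to independent limits. ∎

For the remaining parts, hold the coefficients at their estimates. Moving the date from $k_0$ to an admissible $k_0+j$ changes $nS_n$ by

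$$\Delta_n(j)=\begin{cases}L_{J_j}(\hat a-\lambda)-L_{J_j}(\hat b),&j\ge0,\\ L_{J_j}(\hat b+\lambda)-L_{J_j}(\hat a),&j<0.\end{cases}\tag{A.6}$$

Set $\Delta_n(j)=0$ at inadmissible dates, so that $\hat\jmath$ minimizes $\Delta_n$ over $\mathbb Z$. Since $\tau_0$ is interior, all $|j|\le\ell$ are admissible for large $n$.

**Proof of (ii).** By (A.1), B1, and Lemma 1 on the window around $k_0$,

$$L_{J_j}(\theta)=\theta'N_{J_j}+\tfrac12|j|\,\theta'M\theta+o_p(1),$$

uniformly in $|j|\le A\|\lambda\|^{-2}$ and $\|\theta\|\le2\|\lambda\|$. Substituting in (A.6) and using (A.4), we obtain, uniformly in the same $j$,

$$\Delta_n(j)=-\operatorname{sgn}(j)\,\lambda'N_{J_j}+\tfrac12|j|\,\lambda'M\lambda+o_p(1).$$

Define

$$h=\frac{\lambda'S\lambda}{(\lambda'M\lambda)^2},\qquad \kappa=\frac{\lambda'S\lambda}{\lambda'M\lambda},\qquad e_t=\frac{\lambda'\eta_t}{(\lambda'S\lambda)^{1/2}}.$$

Both $h\|\lambda\|^2$ and $\kappa$ are bounded away from zero and infinity. Uniformly for $w$ in compact sets,

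$$Q_n(w):=\frac{\Delta_n([wh])}{\kappa}=\frac{|w|}2-\operatorname{sgn}(w)\,h^{-1/2}\sum_{t\in J_{[wh]}}e_t+o_p(1).$$

The conditions in A2.4 are preserved by shifting and reversing time. By B1 and (F2), the normalized sums on each side of $k_0$ therefore converge to Brownian motion. Lemma 2, with the first $[\sqrt h]$ dates after $k_0$ removed, shows that the two limits are independent.

Hence $Q_n$ converges weakly on compact sets to $|w|/2-W(w)$. This process tends to infinity as $|w|\to\infty$. Its minimizer is almost surely unique, because it is a continuous Gaussian process with nondegenerate increments (Kim and Pollard, 1990, Lemma 2.6). Apply (F3) to $\hat w_n=\hat\jmath/h$, and note that $|n(\hat\tau-\tau_0)-\hat\jmath|\le1=o(h)$. ∎

**Proof of (iii).** For each fixed $j$, continuity of $\rho$, stationarity, and $\hat a,\hat b=o_p(1)$ give

$$\Delta_n(j)=L_{J_j}(-\operatorname{sgn}(j)\lambda)+o_p(1).\tag{A.7}$$

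On any finite set of indices, the leading terms have the joint law of $\Delta$. Apply (F3) to $Q_n=\Delta_n$ and $\hat w_n=\hat\jmath$. ∎

**Proof of (iv).** On any compact set, $Q_n$ is localized on $(k_0-\ell,k_0+\ell]$. Under B1 this follows from Lemma 2(a). Under B2 it follows from A2.3, because the leading term in (A.7) is a continuous function of a fixed number of tight vectors $(U_t,X_t)$ next to $k_0$.

By Lemma 2(b), $Q_n$ and $(T_1,T_2)$ converge jointly to independent limits. Condition on the event that $(T_1,T_2)$ lies in a given rectangle of positive limiting probability. The limit of $Q_n$ is unchanged and $\hat w_n$ remains tight, so (F3) gives the same limit for $\hat w_n$. Together with (A.5), this proves the assertion. ∎

### Lemmas

The first lemma is a local form of the uniform law of large numbers in Andrews (1993, Lemma A3). We give a direct proof.

**LEMMA 1.** *Assume A1.1, A2.1, A2.3, and A2.5. Let $I_n$ be blocks with $|I_n|\to\infty$ over which the averaged laws of $Z_t$ are tight. Then*

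$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1{|I_n|}E\max_{J\subset I_n}\sup_{\|\theta\|\le\delta}\|H_J(\theta)-EH_J(0)\|=0.$$

**Proof.** The vector $V_t=(U_t,X_t)$ is linear in $Z_t$ with bounded coefficients, so it inherits the tightness and the $L_0$-NED property. Write an entry of $\dot\eta_t(\theta)$ as $f(V_t,\theta)$, with $f$ continuous, and fix $\varepsilon>0$.

By tightness, A2.5, and Hölder's inequality, there is a continuous, compactly supported $\chi:\mathbb R^{p+1}\to[0,1]$ such that $g(v,\theta)=\chi(v)f(v,\theta)$ satisfies

$$\sum_{t\in I_n}E\sup_{\theta\in\Theta_0}|f(V_t,\theta)-g(V_t,\theta)|\le\varepsilon|I_n|.$$

On $\mathbb R^{p+1}\times\Theta_0$, the function $g$ is bounded and uniformly continuous. Thus $|g(v,\theta)-g(v,0)|\le\varepsilon$ for all $v$ and $\|\theta\|\le\delta$, once $\delta$ is small.

It remains to bound the sums of $y_t=g(V_t,0)-Eg(V_t,0)$. As $m\to\infty$, $g(V_t^m,0)$ approximates $g(V_t,0)$ in $L_2$, uniformly in $t$. For $|s-t|>2m$, the approximations at dates $s$ and $t$ have covariance at most $4\|g\|_\infty^2\alpha_{|s-t|-2m}$ in absolute value. Hence $Ey_sy_t\to0$ uniformly as $|s-t|\to\infty$. Expanding the variance, we find $q$ such that $E|\sum_{t\in J}y_t|\le\varepsilon q$ for every block $J$ of length $q$.

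Cut $I_n$ into consecutive pieces of length $q$ and a shorter remainder. Any block $J\subset I_n$ consists of whole pieces and at most $2q$ other dates, so

$$E\max_{J\subset I_n}\Big|\sum_{t\in J}y_t\Big|\le\varepsilon|I_n|+4q\|g\|_\infty.$$

Adding the errors, the limit in the lemma is at most $4\varepsilon$ for each entry. ∎

The second lemma is Bernstein's device of leaving gaps between blocks. Call a sequence of random vectors or processes *localized on* $I_n$ if it differs by $o_p(1)$, in the uniform norm, from a $\mathcal G_{I_n}$-measurable sequence.

**LEMMA 2.** *Assume A2.4.*

*(a) Let $I_n'\subset I_n$ be blocks with $|I_n|\to\infty$ and $|I_n'|/|I_n|\to1$. Then the process $\{|I_n|^{-1/2}N_J:J\subset I_n\}$ is localized on $I_n'$.*

*(b) Finitely many weakly convergent sequences, localized on blocks whose mutual distances tend to infinity, converge jointly to independent limits.*

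**Proof.** (a) By (F1), replacing $J$ with $J\cap I_n'$ changes $N_J$ by $o_p(|I_n|^{1/2})$, uniformly in $J$. Next replace each $\eta_t$, $t\in I_n'$, with $E[\eta_t\mid\mathcal G_{I_n'}]$. If $t$ is at distance $m$ from the nearer end of $I_n'$, the $L_2$ error is at most $v_m$. The expected sum of the norms of these errors is therefore at most

$$2\sum_{m=0}^{|I_n|}v_m=o(|I_n|^{1/2}).$$

(b) Pass to the measurable approximations, and take one event from each of the $q$ blocks. The probability of their intersection differs from the product of their probabilities by at most $(q-1)\alpha_m$, where $m$ is the smallest distance between the blocks. This tends to zero. ∎
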